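# The Resolution Cost of Correlation in LRMR based Passive SAR Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive synthetic aperture radar (SAR) can do without a copy of the transmitted waveform by correlating the signals of two moving receivers. Mason and Yazıcı used the restricted isometry property (RIP) to study convex low-rank matrix recovery (LRMR) from such data. We ask how much resolution is lost by correlating.

We answer this in the super-resolution regime, up to an arbitrarily small power of the range-to-wavelength ratio. For a grid of $N$ pixels, stable coherent imaging needs a space-bandwidth product of order $N$. We show that correlated imaging needs $NN_F$, where $N_F$ is the number of pixels in one Fresnel zone. Below this threshold, every pair of trajectories leaves two orthogonal scenes with almost identical data. Above it, convex LRMR stably recovers any given scene with high probability, after a small random perturbation of the trajectories. The RIP needs $N^2$, so it gives the correct resolution only for scenes that fit in a Fresnel zone. For large scenes, correlation coarsens the resolution by the factor $(BR/c_0)^{1/4}$, where $B$ is the bandwidth, $R$ the range and $c_0$ the speed of light.

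## I. Introduction

Passive SAR forms images with the illumination of a transmitter that it does not control. If the direct signal is available as a reference, the echoes can be processed coherently and the imaging problem is linear. Otherwise the unknown phase of the waveform can be removed by correlating the echoes at two receivers. The correlations are linear in the rank-one *Kronecker scene* $\rho\rho^H$, where $\rho$ is the reflectivity, and this leads to imaging by LRMR [2].

Mason and Yazıcı [1] studied the RIP of this model as the center frequency tends to infinity, following work on phaseless arrays [3]. They proposed a resolution condition that involves only the wavelength and the elevation of the transmitter. Later work showed that an RIP on rank-one positive semi-definite (PSD) matrices suffices for a non-convex algorithm [4]. The closest quantitative result is that of Yonel, Son and Yazıcı [5]. It gives a sufficient pixel spacing, growing with the scene size, for a large number of stationary receivers in the far field. Demanet and Jugnon [6] bound the error of convex interferometric recovery in terms of a graph spectral gap. These works do not give a necessary resolution condition.

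In this paper, we determine the finest pixel spacing at which two correlating receivers can image stably, optimized over trajectories and algorithms. Table I compares it with the corresponding limits for coherent data and for the RIP. We prove each row in both directions. Here $\lambda$ is the wavelength divided by $2\pi$, $L$ is the side of the scene, and

$$\ell=\min(L,c_0/B),\qquad L_F=\min(L,\sqrt{\lambda R})$$

are the range cell and the Fresnel length, both capped at $L$.

**Table I. Three thresholds.**

| Requirement | Space-bandwidth product | Pixel spacing |
|---|---|---|
| Stable imaging from coherent data | $N$ | $\Delta_0=\sqrt{\lambda\ell}$ |
| Stable imaging from correlations | $NN_F$ | $\Delta_*=\sqrt{\Delta_0L_F}$ |
| RIP of the lifted model | $N^2$ | $\Delta_{\rm RIP}=\sqrt{\Delta_0L}$ |

The Fresnel length enters for the following reason. A grating on the pixel grid scatters into narrow beams. It interferes with the rest of the scene only while a receiver crosses a beam, so only those measurements carry its relative sign. Enlarging the grating narrows its beams until it fills a Fresnel zone, after which wavefront curvature prevents further narrowing. We use the decoupling theorem of Bourgain and Demeter [7] to show that no scene concentrates its echo substantially more than such a grating.

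Several tools come from elsewhere. Our ambiguous pairs have the sum-and-difference form used in phase retrieval [8]. Our RIP obstruction adapts an observation in [9]. We build a dual certificate by the golfing scheme of Gross [10], with truncation as in [11], and treat noise as in [12]. Random antenna positions were used for sparse imaging in [13].

Sections II and III give the model and the notion of stability. Section IV states the main results, and Section V treats closely spaced receivers. Sections VI and VII discuss the results and conclude. All proofs are in the appendices.

## II. Forward Model

### A. Received Signals on a Pixel Grid

We use the discretized model of [1] with flat topography and with unit amplitudes, as in the simulations there. The scene is a vector $\rho\in\mathbb C^N$ indexed by the points of $\Delta\mathbb Z^2\cap[-L/2,L/2]^2$ in the ground plane. The frequency $\omega$ ranges over $\Omega=[\omega_c-B/2,\omega_c+B/2]$ and slow-time $s$ over $S=[0,1]$. We write $k=\omega/c_0$ and $\lambda=c_0/\omega_c$.

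Trajectories $\gamma_1,\gamma_2:S\to\mathbb R^3$ are *admissible* if they have altitude at least $R$ and Lipschitz constant at most $VR$, where $V$ is fixed. For a distant transmitter in the unit direction $\hat{\mathbf y}$, put

$$\phi(x,\gamma)=|x-\gamma|-\hat{\mathbf y}\cdot x,\qquad a_i(\omega,s)=\big(e^{\mathrm ik\phi(x,\gamma_i(s))}\big)_x\in\mathbb C^N .$$

The coherent data are $f_i=a_i^H\rho$. We make no far-field approximation at the receivers.

### B. Correlated Measurements

If the waveform has a flat spectrum of unknown phase, then $(f_1,f_2)$ is known up to a common unimodular factor at each $(\omega,s)$. This is the same as knowing

$$d_{ij}=f_i\overline{f_j}=\mathcal F_{ij}[\rho\rho^H],\qquad \mathcal F_{ij}[X]=a_i^HXa_j,\qquad i,j\in\{1,2\}.$$

We write $\mathcal F=\mathcal F_{12}$. For a function on $\Omega\times S$, $\|\cdot\|_2$ is its root mean square. An unmarked norm is the Euclidean or operator norm.

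### C. Length Scales

We assume throughout that $\lambda\le\Delta\le L/2$, $L\le R$ and $0<B\le\omega_c/2$. Define

$$D=\frac{L^2}{\lambda\ell},\qquad N_F=\max\Big(1,\frac{L_F^2}{\Delta^2}\Big),\qquad \Lambda=\frac R\lambda .$$

The space-bandwidth product $D$ counts $L/\ell$ independent frequencies at each of $L/\lambda$ independent positions. Since $N\asymp L^2/\Delta^2$,

$$\Theta:=\frac{NN_F}{D}\asymp\max\Big\{\Big(\frac{\Delta_0}{\Delta}\Big)^2,\Big(\frac{\Delta_*}{\Delta}\Big)^4\Big\}.\tag{1}$$

Also $\Delta_0\le L_F$, so $\Delta_0\le\Delta_*$. The letters $c,C$ denote positive constants that do not depend on $\lambda,B,R,L,\Delta$ or the scene.

## III. Reconstruction and Stability

### A. Convex Imaging

Given $d=\mathcal F[\rho\rho^H]+n$ with $\|n\|_2\le\eta$, we solve

$$\mathrm P:\quad \underset{X\in\mathbb C^{N\times N}}{\text{minimize}}\ \|X\|_*\quad\text{s.t.}\quad\|\mathcal F[X]-d\|_2\le\eta .$$

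For $\eta=0$ this is the nuclear-norm problem of [1]. Our results also hold with the constraint $X\succeq0$, which gives the trace formulation used there.

### B. Noise Amplification

The data are analytic in $\omega$, so they may determine a scene through features far too small to measure. We therefore define resolution through stability.

**Definition 1.** An *estimator* is a measurable function $\hat X$ of the noisy data, the noise level and the trajectories. Its *noise amplification* at $\rho$ is the supremum of $\|\hat X-\rho\rho^H\|_F/\eta$ over all $\eta>0$ and all noise of norm at most $\eta$ in each correlation that it uses.

## IV. Resolution Limit of Correlation based Passive SAR

### A. A Limit for All Trajectories and Algorithms

**Theorem 1.** *Let $\mathcal E=CN^{3/2}\exp(-c\,\Theta^{1/8})$, for suitable constants depending only on $V$.*

*(a) For every admissible pair of trajectories, there are orthonormal real scenes $\rho_+,\rho_-$ whose correlations $d_{11},d_{12},d_{22}$ differ by at most $2\mathcal E$ everywhere on $\Omega\times S$.*

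*(b) Let the admissible trajectories be drawn from any distribution, and let an estimator use all three correlations. There is a real scene at which its noise amplification is at least $1/(6\mathcal E)$ with probability at least $2/5$.*

*Proof.* See Appendix B.

By (1), if $\Delta\le\Delta_*/\log^3\Lambda$, then $1/\mathcal E$ grows faster than every power of $\Lambda$.

### B. Trajectories that Attain the Limit

Fix smooth curves $g_1,g_2:S\to\mathbb R^3$ of altitude at least $2$, and take $Rg_1,Rg_2$ as nominal trajectories. Let $v_i(s)$ be the horizontal part of $g_i(s)/|g_i(s)|+\hat{\mathbf y}$. We require

$$\det[v_i(s),\dot v_i(s)]\ne0,\qquad s\in S,\ i=1,2.\tag{2}$$

This is the usual condition that range and Doppler contours cross transversally. It holds for the circular arcs simulated in [1]. Let $\sigma_0$ be a small constant depending on $g_1,g_2,\hat{\mathbf y}$. We work in the regime

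$$L\le\sigma_0R,\qquad \Delta\le2\pi c_0/B,\tag{3}$$

where the second inequality expresses super-resolution.

We perturb the trajectories on two scales. Fix any $0<\sigma\le\sigma_0$. For a small constant $c_*$ and a large constant $C_*$, set

$$Q_0=\lceil C_*\log\Lambda\rceil,\qquad Q=Q_0^2,\qquad \tau=\lambda/\Delta,\qquad J=\lfloor c_*/(Q\tau)\rfloor .$$

Divide $S$ into $Q$ equal *legs* $I_q$. Divide the middle third of each leg into $J$ equal intervals $I_{qj}$. Fix $\beta\in C_c^\infty(0,1)$ with $0\le\beta\le1$ and $\beta=1$ on $[1/3,2/3]$, and let $\beta_I$ be its affine copy on an interval $I$. Define

$$\gamma_i=Rg_i+\sigma R\sum_q|I_q|\,\beta_{I_q}z_q+\sigma R\sum_{q,j}|I_{qj}|\,\beta_{I_{qj}}z_{iqj}.\tag{4}$$

The vectors $z_q,z_{iqj}$ are independent, with a fixed smooth density supported in the unit ball of $\mathbb R^3$. Both the position and the velocity change by $O(\sigma R)$, so the trajectories are admissible. In statements about (4), constants may depend on the nominal geometry, on $\sigma$ and on $\epsilon$.

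A *block* is the product of $\Omega$ with the interval of length $\tau$ centered in some $I_{qj}$. We write $\operatorname{av}_{\mathcal B}$ for the average over a block $\mathcal B$. We write $\mathbb E'$ for expectation conditional on all the $z_q$. Under $\mathbb E'$, different blocks are independent, and so are the two receivers.

In the next three lemmas we assume (2), (3), $J\ge1$ and $\Delta\ge\Delta_0$, and we put $\delta=1/64$.

**Lemma 2.** *At every point of every block, $\|\mathbb E'a_ia_i^H-I\|\le\delta$.*

**Lemma 3.** *For every realization and every block, $\operatorname{av}_{\mathcal B}(a_ia_i^H)\preceq MI$, where $M=C\ell/\Delta$.*

**Lemma 4.** *For every $\epsilon>0$ and $h\in\mathbb C^N$, at every point of every block,*

$$\mathbb E|a_i^Hh|^4\le CQ^3\Lambda^\epsilon N_F\|h\|^4 .$$

*Proofs.* See Appendix C.

Lemma 4 is where wavefront curvature is used. With plane wavefronts, $N_F$ would have to be replaced by $N$. The three lemmas give the following guarantee.

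**Theorem 5.** *Let $\epsilon>0$. Assume (2), (3) and*

$$D\ge C\Lambda^\epsilon NN_F .$$

*Fix any $\rho\in\mathbb C^N$ and use the trajectories (4). With probability at least $1-\Lambda^{-10}$, for all $\eta\ge0$ and all noise with $\|n\|_2\le\eta$, every solution of $\mathrm P$ satisfies*

$$\|\hat X-\rho\rho^H\|_F\le C\sqrt{(N/N_F)\log\Lambda}\;\eta .$$

*In particular, recovery from noiseless data is exact.*

*Proof.* See Appendix D.

By (1), the condition on $D$ holds when $\Delta\ge C\Lambda^\epsilon\Delta_*$. Theorem 5 therefore matches Theorem 1(b). It uses $d_{12}$ alone, so the auto-correlations do not improve the threshold.

### C. Coherent Data and the RIP

The remaining rows of Table I are as follows.

**Theorem 6.** *Every admissible pair of trajectories has these two properties.*

*(a) Some real unit scene has $\sup|f_i|\le C\sqrt N\exp(-c(N/D)^{1/4})$ for $i=1,2$.*

*(b) Let $\nu$ be any probability measure on $\Omega\times S$. If $\alpha>0$, $\delta_1<1$ and $1-\delta_1\le\alpha\|\mathcal F[vv^H]\|_{L^2(\nu)}\le1+\delta_1$ for all unit $v\in\mathbb C^N$, then*

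$$\frac{1+\delta_1}{1-\delta_1}\ge\frac{cN}{\sqrt D}.$$

*Conversely, under (2)–(4), each of the following holds with probability at least $1-\Lambda^{-10}$.*

*(c) If $D\ge C\Lambda^\epsilon N$, then $\|f_1\|_2\ge c\|\rho\|$ for all $\rho$.*

*(d) If $D\ge C\Lambda^\epsilon N^2$, then $\mathcal F$, with the uniform probability measure on the blocks, has restricted isometry constant at most $1/10$ at every rank.*

*Proof.* See Appendix E.

## V. Nearly Phaseless Passive Imaging

When the receivers coincide, the data are phaseless [1]. Condition (2) does not require the nominal trajectories to differ, so we can ask how far apart the receivers must be.

**Corollary 7.** *If $g_1=g_2$, the trajectories in Theorem 5 satisfy $|\gamma_1-\gamma_2|\le C\lambda R/\Delta$. Conversely, suppose admissible trajectories satisfy $|\gamma_1-\gamma_2|\le\vartheta\lambda R/\Delta$. Then moving a single unit scatterer to an adjacent pixel changes each correlation by at most $C\vartheta$.*

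*Proof.* See Appendix E.

A baseline of order $\lambda R/\Delta$ thus attains the resolution limit, and shorter baselines force a noise amplification of at least $c/\vartheta$. At $\vartheta=0$, the unit-amplitude model cannot locate a single scatterer at any frequency. In particular, the perturbation in (4) cannot always be omitted.

## VI. Discussion

For $L\ge\max(c_0/B,\sqrt{\lambda R})$, the limit is

$$\Delta_*=\Big(\frac{\lambda^2Rc_0}{B}\Big)^{1/4},\qquad \frac{\Delta_*}{\Delta_0}=\Big(\frac{BR}{c_0}\Big)^{1/4}.$$

It does not depend on the scene size, whereas $\Delta_{\rm RIP}$ grows like $\sqrt L$. For spacings between the two, convex LRMR succeeds although no sampling or weighting of the data gives a restricted isometry. Raising the center frequency improves $\Delta_*$ but leaves its ratio to $\Delta_0$ unchanged.

Since $\Delta_*\to0$ as $\omega_c\to\infty$, our results support the conclusion of [1] that super-resolution is possible. However, $\Delta_*/\lambda\ge\sqrt{L_F/\lambda}$ is unbounded. No condition on $\Delta/\lambda$ and the transmitter elevation alone can therefore ensure stability for all scene sizes and ranges.

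Table II evaluates the three scales for the bandwidth ($B/2\pi=8$ MHz) and range ($8.6$ km) used in [1]. All constants are set to one, so the entries indicate orders of magnitude only.

**Table II. Resolution scales in meters.**

| Center frequency | $\Delta_0$ | $\Delta_*$ | $\Delta_{\rm RIP}$, $L=110$ m | $\Delta_{\rm RIP}$, $L=1$ km |
|---|---|---|---|---|
| 760 MHz | 0.6 | 3.8 | 8.2 | 25 |
| 2 GHz | 0.4 | 2.3 | 6.4 | 19 |

The results have some restrictions. They concern scatterers on the pixel grid, and the lower bound uses reflectivities of both signs. The sufficient conditions assume (3). Theorem 5 holds for each scene with high probability. We do not prove that one pair of trajectories serves all scenes at that threshold, or that unperturbed circular arcs attain it.

## VII. Conclusion

Replacing a reference channel by the correlation of two receivers multiplies the required space-bandwidth product by the number of pixels in a Fresnel zone. The resulting resolution is the geometric mean of the coherent resolution and the Fresnel length. No admissible trajectories or algorithm improve on it by more than logarithmic factors. In the super-resolution regime, convex LRMR attains it up to a factor $\Lambda^\epsilon$.

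## Appendix A. Analytic and Probabilistic Tools

*The phase.* Let $x$ be on the ground and let $\gamma$ have altitude at least $R$. Then $\phi$ extends holomorphically to the complex ball of radius $R/10$ about $(x,\gamma)$. There its derivatives of order $n\ge1$ satisfy

$$|\partial^n\phi|\le C_nR^{1-n}.\tag{5}$$

*Non-stationary phase.* Let $p$ be a fixed smooth function of compact support. Let $\Psi$ be real, with $|\nabla\Psi|\ge c$ and with bounded derivatives of orders one to four on that support. Three integrations by parts give

$$\Big|\int e^{\mathrm it\Psi}p\Big|\le C(1+|t|)^{-3}.\tag{6}$$

*Matrix Bernstein inequality* [14]. Let $Z_1,\dots,Z_m$ be independent matrices of dimensions at most $N^2\le C\Lambda^4$. Suppose $\|Z_j\|\le A$ and $\|\mathbb EZ_jZ_j^H\|,\|\mathbb EZ_j^HZ_j\|\le8A$. With probability at least $1-\Lambda^{-20}$,

$$\Big\|\frac1m\sum_j(Z_j-\mathbb EZ_j)\Big\|\le C(\sqrt\alpha+\alpha),\qquad\alpha=\frac{A\log\Lambda}m.\tag{7}$$

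The variance condition holds automatically if $0\preceq Z_j\preceq AI$ and $\mathbb EZ_j\preceq8I$.

*Decoupling* [7]. Let $A$ be a quadratic form on $\mathbb R^2$ with eigenvalues in $[c,1]$. Partition $[-1/2,1/2]^2$ into squares $\theta$ of side $1/K$. Suppose $\widehat{G_\theta}$ is supported in the $K^{-2}$-neighborhood of the graph of $A$ over $\theta$. Then, for every $\epsilon>0$,

$$\Big\|\sum_\theta G_\theta\Big\|_{L^4(\mathbb R^3)}\le C_\epsilon K^\epsilon\Big(\sum_\theta\|G_\theta\|_{L^4(\mathbb R^3)}^2\Big)^{1/2}.\tag{8}$$

## Appendix B. Proof of Theorem 1

*Step 1: cells.* For a small constant $c_1$, partition $\Omega\times S$ into at most $CD$ rectangles, called cells. On each, $k$ varies by at most $c_1/L$ and each $\gamma_i$ by at most $c_1\lambda R/L$. Fix a base point in each cell.

Consider the complex polydisc about the base value of $(k,\gamma_i)$, with radius $2c_1/L$ in $k$ and $2c_1\lambda R/L$ in each spatial coordinate. By (5), $\phi(x,\gamma)-\phi(0,\gamma)$ is $O(L)$ there, and its $\gamma$-gradient is $O(L/R)$. For small $c_1$, therefore,

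$$\Phi_x(k,\gamma):=k\big(\phi(x,\gamma)-\phi(0,\gamma)\big)\ \text{ stays within }1/4\text{ of its base value.}\tag{9}$$

For a unit vector $h$, the holomorphic function $\sum_xh(x)e^{-\mathrm i\Phi_x}$ is thus bounded by $2\sqrt N$ on the polydisc. On the cell its modulus is $|a_i^Hh|$. It has at most $P^4$ Taylor coefficients of degree less than $P$. If they vanish, the Schwarz lemma gives

$$|a_i^Hh|\le2\sqrt N\,2^{-P}\quad\text{on the cell.}\tag{10}$$

So $4P^4$ real linear conditions on $h$ enforce (10) for both receivers.

*Step 2: a grating lights few cells.* Suppose first that $L_F\ge\Delta$. Let $w(z)=w_0(z_1)w_0(z_2)$, where $w_0(t)=\exp(1-1/(1-4t^2))$ for $|t|<1/2$ and $w_0=0$ elsewhere. Let $\Gamma=(2\pi/\Delta)\mathbb Z^2$, and choose $\xi$ uniformly in $\mathbb R^2/\Gamma$. Let $u$ be the unit vector obtained by normalizing

$$w(x/L_F)\cos(\xi\cdot x).$$

This function equals $1$ at the origin, so normalization does not increase it.

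At a given $(\omega,s)$, write

$$k\phi(x,\gamma_i)=k\phi(0,\gamma_i)+p_i\cdot x+r(x/L_F),\qquad p_i=k\nabla_x\phi(0,\gamma_i).$$

By (5), $r$ is holomorphic and bounded by $CkL_F^2/R\le C$ on a fixed complex neighborhood of $\operatorname{supp}w$. The standard bump $w$ has derivatives of order $n$ bounded by $C^{n+1}(n!)^2$. By the Leibniz rule and Cauchy's estimates, so does $G=we^{-\mathrm ir}$. Integrating by parts and optimizing over $n$ gives $|\hat G(\zeta)|\le Ce^{-c|\zeta|^{1/2}}$. Poisson summation then yields

$$|a_i^Hu|\le N_F\sum_\pm\sum_{m\in\Gamma}\big|\hat G\big(L_F(p_i\pm\xi+m)\big)\big| .$$

Call a cell *lit* if $\operatorname{dist}(p_i\pm\xi,\Gamma)\le P^2/L_F$ somewhere in it, for some $i$ and some sign. The lattice $L_F\Gamma$ is $2\pi$-separated, so

$$|a_i^Hu|\le CNe^{-cP}\quad\text{on all unlit cells.}\tag{11}$$

On a cell, $p_i$ varies by at most $C/L\le C/L_F$. For $P\ge1$, a given cell is therefore lit with probability at most $CP^4/N_F$. By Markov's inequality, with probability at least $9/10$ there are at most $CP^4D/N_F$ lit cells.

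If $L_F<\Delta$, take $u$ to be a single pixel and call every cell lit. The same count holds because $N_F=1$.

*Step 3: a scene hidden from the grating.* Take $P=\lfloor c\,\Theta^{1/8}\rfloor$ with $c$ small. Enforcing (10) on all lit cells takes at most $CP^8D/N_F\le N/2$ real conditions. Hence some real unit vector $h\perp u$ satisfies them. We use (10) on lit cells, (11) on unlit cells, and the trivial bound $\sqrt N$ for the other factor. This gives

$$|a_i^Hu|\,|a_j^Hh|\le\mathcal E\quad\text{on }\Omega\times S,\text{ for all }i,j.\tag{12}$$

If $P=0$, then (12) holds for any unit $h\perp u$, provided the constant in $\mathcal E$ is large enough.

For $\rho_\pm=(u\pm h)/\sqrt2$, the Kronecker scenes differ by $uh^H+hu^H$. Part (a) follows from (12).

*Step 4: estimators.* Put $t=\min(1/2,\mathcal E/N)$. Draw $\rho=u+tg$, where $g$ is independent of $u$ and uniform on the real unit sphere. This distribution does not depend on the trajectories.

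Fix the trajectories and a $u$ for which Step 3 supplies $h$. Write $g=g_0+\zeta h$ with $g_0\perp h$. Almost surely $\zeta\ne0$, and the reflection $\zeta\mapsto-\zeta$ preserves the law of $g$. It exchanges the scenes $v\pm t\zeta h$, where $v=u+tg_0$ is orthogonal to $h$ and $\|v\|\ge1/2$.

The two Kronecker scenes differ by $2t\zeta(vh^H+hv^H)$, which has Frobenius norm at least $\sqrt2\,t|\zeta|$. By (12), their correlations differ by at most

$$4t|\zeta|(\mathcal E+tN)\le8t|\zeta|\mathcal E .$$

The midpoint of the two data sets is consistent with both scenes at noise level $\eta=4t|\zeta|\mathcal E$. At one of them, the amplification is therefore at least $\sqrt2/(8\mathcal E)\ge1/(6\mathcal E)$.

For every fixed pair of trajectories, this bound thus holds with probability at least $9/20$ over $\rho$. Fubini's theorem gives part (b). ∎

## Appendix C. Proofs of the Lemmas

We take $c_*\le1/18$. The perturbation in (4) is then constant on the interval of length $2\tau$ centered at each block. Also $QJ\asymp1/\tau$ and $\tau\le c_*$.

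### A. Proof of Lemma 2

Under $\mathbb E'$, the receiver is at $\gamma+rz$. Here $\gamma$ is fixed, $z$ has the given density, and $r=\sigma R/(3QJ)\ge\sigma R\tau/(3c_*)$.

The diagonal entries of $\mathbb E'a_ia_i^H$ equal $1$. For $x\ne x'$, the $(x,x')$ entry has modulus $|\mathbb E'e^{\mathrm it\Psi(z)}|$, where

$$t=\frac{kr|x-x'|}R,\qquad\Psi(z)=\frac{R}{r|x-x'|}\big(|x-\gamma-rz|-|x'-\gamma-rz|\big).$$

The derivatives of $\Psi$ are bounded by (5).

For a receiver at $\gamma'$, a ground point is recovered from $e=(\gamma'-x)/|\gamma'-x|$ by $x=\gamma'-\gamma_3'e/e_3$. Since $e_3\ge c$, this map is $CR$-Lipschitz. The unit vectors belonging to $x$ and $x'$ therefore differ by at least $c|x-x'|/R$, which gives $|\nabla\Psi|\ge c$.

By (6), the entry is at most $C(c_*/\sigma)^3(\Delta/|x-x'|)^3$. The off-diagonal row sums are at most $C(c_*/\sigma)^3$, which is below $\delta$ for small $c_*$. ∎

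### B. Proof of Lemma 3

Let $s_0$ be the central slow-time of the block. Choose $\beta_0\in C_c^\infty(-1,1)$ that is non-negative and at least $1$ on $[-1/2,1/2]$. The block average is dominated in the PSD order by the matrix

$$\mathcal K(x,x')=\iint\beta_0(t')\beta_0(t)\exp\Big(\mathrm i\,\frac{\omega_c+Bt'}{c_0}\,\psi(s_0+\tau t)\Big)\,dt'\,dt,$$

where $\psi(s)=\phi(x,\gamma_i(s))-\phi(x',\gamma_i(s))$. Put $d=|x-x'|$, $\psi_0=\psi(s_0)$ and $\psi_1=\dot\psi(s_0)$.

By (5), $|\psi^{(n)}|\le C_nd$ on the window of integration. In particular, $|\psi-\psi_0|$ and $|\dot\psi-\psi_1|$ are at most $C'\tau d$ there.

Throughout the scene, the Jacobian of $x\mapsto(\phi,\partial_s\phi)$ is within $C\sigma_0$ of $-[v_i,\dot v_i]^T$. By (2), this map is bi-Lipschitz when $\sigma_0$ is small. Thus $d\asymp|\psi_0|+|\psi_1|$. We have two estimates.

1. If $|\psi_1|\ge2C'\tau d$, apply (6) in $t$ to the phase $\psi(s_0+\tau t)/(\tau|\psi_1|)$. This gives $|\mathcal K|\le C(1+|\psi_1|/\Delta)^{-3}$.
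2. If $|\psi_0|\ge2C'\tau d$, integrate in $t'$. This gives $|\mathcal K|\le C(1+B|\psi_0|/c_0)^{-3}\le C(1+|\psi_0|/\ell)^{-3}$. When $\ell=L$, the last step uses $|\psi_0|\le CL$.

Since $\tau$ is small, at least one of the two hypotheses holds. If the first fails, then $|\psi_1|\le C\tau|\psi_0|$. Since $\lambda\ell\le\Delta^2$, this gives $|\psi_1|/\Delta\le C|\psi_0|/\ell$. If the second fails, then $|\psi_0|\le C\tau|\psi_1|$. Since $\Delta\le2\pi\ell$, this gives $|\psi_0|/\ell\le C|\psi_1|/\Delta$. In every case,

$$|\mathcal K(x,x')|\le C\big(1+|\psi_0|/\ell+|\psi_1|/\Delta\big)^{-3}.$$

For fixed $x$, the points $(\psi_0,\psi_1)$ are $c\Delta$-separated as $x'$ varies. An $\ell\times\Delta$ rectangle contains at most $C\ell/\Delta$ of them. Summing over a tiling by such rectangles bounds each absolute row sum by $C\ell/\Delta$. ∎

### C. Proof of Lemma 4

Variable-coefficient forms of (8) are known [15]–[17]. We derive the case we need from (8), using the small-scale approximation argument of those works.

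Rescale so that $R=1$. Within this proof write $\Lambda$ for $kR$, which changes it by a bounded factor. After absorbing the transmitter phase into $h$ and conjugating, we must estimate

$$F(z)=\sum_xh(x)e^{\mathrm i\Lambda|z-x|}.$$

Because of the term $z_q$ in (4), the receiver position has density at most $CQ^3$ on a fixed compact subset $U_0$ of the open upper half-space. It is therefore enough to prove, for all small $\epsilon$, that

$$\|F\|_{L^4(U_0)}\le C\Lambda^{6\epsilon}\sqrt{N_F}\,\|h\|.\tag{13}$$

We may assume that $\Lambda$ is large. Put $K=\lceil\Lambda^\epsilon\rceil$. For a half-open square $\theta$ in the ground plane, let $h_\theta$ and $F_\theta$ be the parts of $h$ and $F$ coming from $\theta$.

*One step.* Let $U\subset\operatorname{int}U'$ be fixed compact subsets of the open upper half-space. Let $\theta$ meet the scene and have side $r$, where $K^2\Lambda^{-1/2}\le r\le K^{-3}$. Divide it into squares $\theta'$ of side $r/K$. We claim that

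$$\|F_\theta\|_{L^4(U)}\le CK^\epsilon\Big(\sum_{\theta'}\|F_{\theta'}\|_{L^4(U')}^2\Big)^{1/2}+C\Lambda^{-10}\|h_\theta\|_1.\tag{14}$$

Let $x_\theta$ be the center of $\theta$. Use the coordinates $z=x_\theta+t^{-1}(v,\sqrt{1-|v|^2})$. On $U'$ their Jacobian is comparable to $1$, and $|v|\le1-c$. For $x=x_\theta+r\xi$,

$$|z-x|-|z-x_\theta|=-r\,v\cdot\xi+\tfrac12r^2tA_v(\xi)+r^3E,\qquad A_v(\xi)=|\xi|^2-(v\cdot\xi)^2,$$

where $E$ has uniformly bounded derivatives in $(v,t)$.

Tile the $(v,t)$-space by boxes

$$v=v_0-\frac{K^3}{\Lambda r}p',\qquad t=t_0+\frac{2K^3}{\Lambda r^2}p_3,\qquad p=(p',p_3)\in[-1,1]^3 .$$

Their diameter is $O(1/K)$, so the double of any box meeting $U$ lies in $U'$. On such a doubled box,

$$\Lambda\big(|z-x|-|z-x_\theta|\big)=\text{const}(\xi)+K^3\big(p'\cdot\xi+p_3A_{v_0}(\xi)\big)+E_\xi(p),$$

where $E_\xi$ and all its $p$-derivatives are $O(K^3r)=O(1)$.

Multiply $F_{\theta'}$ by $e^{-\mathrm i\Lambda|z-x_\theta|}$ and by a fixed smooth cutoff in $p$ that equals $1$ on the box and is supported in its double. The result has the form

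$$\sum_{x\in\theta'}h(x)\,e^{\mathrm iK^3(p'\cdot\xi+p_3A_{v_0}(\xi))}\chi_\xi(p),$$

where the $\chi_\xi$ have a common compact support and uniformly bounded derivatives of each order.

Truncate $\widehat{\chi_\xi}$ to the ball of radius $K$. This changes $\chi_\xi$ in $L^4$ by less than any fixed negative power of $K$, and in particular by $O(\Lambda^{-11})$. After frequencies are divided by $K^3$, the truncated sums satisfy the hypothesis of (8). We obtain (14) on one box, with normalized measure and with the doubled box on the right.

The doubled boxes have bounded overlap. Summing fourth powers over the boxes and applying Minkowski's inequality proves (14).

*Iteration.* Cover the scene by $O(K^6)$ disjoint squares of side $K^{-3}$. The triangle and Cauchy–Schwarz inequalities separate them at a cost of $CK^3$.

Apply (14) along a fixed nested sequence of compact sets until the side is below $K^2\Lambda^{-1/2}$. There are at most $1/\epsilon$ steps, with total cost at most $C\Lambda^\epsilon$. The error terms contribute $O(\|h\|)$, since $\|h\|_1\le C\Lambda\|h\|$.

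Each final square contains at most $CK^4N_F$ pixels, so $\|F_\theta\|_\infty\le CK^2\sqrt{N_F}\|h_\theta\|$. Summing squares gives (13). ∎

## Appendix D. Proof of Theorem 5

The case $\rho=0$ is immediate. Otherwise put $u=\rho/\|\rho\|$, $a=a_1$ and $b=a_2$. Let

$$T=\{uh^H+h'u^H:\ h,h'\in\mathbb C^N,\ h'\perp u\},$$

and let $\mathcal P$ be the orthogonal projection onto $T$. Write $X_\perp=X-\mathcal PX=(I-uu^H)X(I-uu^H)$. We have $\|uh^H+h'u^H\|_F^2=\|h\|^2+\|h'\|^2$, $\|\mathcal PX\|_F\le\sqrt2\|X\|$ and $\|X_\perp\|\le\|X\|$.

The hypotheses give

$$\frac{2\pi\Delta}{\lambda}\ge\frac{\Delta^2}{\lambda\ell}\ge C\Lambda^\epsilon N_F$$

with $C$ as large as we wish. Hence $\Lambda$ is large, $J\ge1$ and $\Delta\ge\Delta_0$, so the lemmas apply.

Let $\kappa=CQ^3\Lambda^{\epsilon/2}N_F$ be the constant of Lemma 4, and put $\mu=4\kappa/\delta^2$. Group the legs into $Q_0$ independent *batches* of $Q_0$ legs. Each batch has $m=Q_0J\asymp\Delta/(\lambda Q_0)$ blocks. Since powers of $\log\Lambda$ are $O(\Lambda^{\epsilon/2})$, we obtain

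$$m\ge C\mu M\log\Lambda,\tag{15}$$

again with $C$ as large as we wish. Below, $\operatorname{av}$ denotes the average over all blocks of a batch.

### A. One Batch

Fix $W=uh^H+h'u^H\in T$ with $\|W\|_F=1$. We show that, with probability at least $1-4\Lambda^{-20}$,

$$\operatorname{av}|a^HXb|^2\ge\tfrac12\|X\|_F^2\quad\text{for all }X\in T,\tag{16}$$

and there is a function $y$ on the batch with

$$\operatorname{av}|y|^2\le2,\qquad\|\operatorname{av}(y\,ab^H)-W\|\le\tfrac18.\tag{17}$$

Let $\chi_1$ be the indicator of $|a^Hu|^2+|a^Hh'|^2\le\mu$. Let $\chi_2$ be the indicator of $|b^Hu|^2+|b^Hh|^2\le\mu$. Define PSD operators on the space of matrices by

$$\mathcal R_{\mathcal B}[X]=\operatorname{av}_{\mathcal B}(\chi_1\chi_2\,aa^HXbb^H),\qquad\mathcal R=\frac1m\sum_{\mathcal B}\mathcal R_{\mathcal B}.$$

Set $y=\chi_1\chi_2\,a^HWb$, so that $\mathcal R[W]=\operatorname{av}(y\,ab^H)$.

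*Truncation changes the mean only slightly.* Lemma 2 and Markov's inequality give $\Pr(\chi_1=0)\le4/\mu$ at each point. By Cauchy–Schwarz and Lemma 4, every unit $v$ satisfies

$$\mathbb E\,(1-\chi_1)|a^Hv|^2\le\sqrt{4\kappa/\mu}=\delta .$$

Let $E_q$ be the average of $\mathbb E'[(1-\chi_1)aa^H]$ over the blocks of leg $q$. It depends only on $z_q$. Moreover $0\preceq E_q\preceq2I$ and $\mathbb EE_q\preceq\delta I$. For large $C_*$, applying (7) to the $Q_0$ legs gives

$$\operatorname{av}\mathbb E'[(1-\chi_1)aa^H]\preceq2\delta I .$$

The same holds for $\chi_2$ and $b$. We fix values of the $z_q$ for which both bounds hold.

Put $S_1=(1+\delta)I-\mathbb E'[\chi_1aa^H]$, and define $S_2$ likewise. By Lemma 2, $0\preceq S_i\preceq(1+\delta)I$ and $\operatorname{av}S_i\preceq4\delta I$. Conditional independence of the receivers gives

$$\mathbb E'\mathcal R[X]=\operatorname{av}\Big(\big((1+\delta)I-S_1\big)X\big((1+\delta)I-S_2\big)\Big).$$

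The map $X\mapsto S_1XS_2$ is PSD. Hence the spectrum of $\mathbb E'\mathcal R$ lies between $(1+\delta)(1-7\delta)$ and $(1+\delta)^2$, and

$$\|\mathbb E'\mathcal R-\mathrm{Id}\|\le7\delta.\tag{18}$$

*Concentration on $T$.* For $X=ug^H+g'u^H\in T$,

$$\chi_1\chi_2|a^HXb|^2\le2\mu\big(|b^Hg|^2+|a^Hg'|^2\big).$$

Lemma 3 gives $0\preceq\mathcal P\mathcal R_{\mathcal B}\mathcal P\preceq2\mu M\,\mathrm{Id}$. Also $\mathbb E'\mathcal R_{\mathcal B}\preceq2\,\mathrm{Id}$. By (7), (15) and (18),

$$\|\mathcal P(\mathcal R-\mathrm{Id})\mathcal P\|\le8\delta=\tfrac18 .$$

This proves (16), because $\operatorname{av}|a^HXb|^2\ge\langle X,\mathcal RX\rangle$. It also gives $\operatorname{av}|y|^2=\langle W,\mathcal RW\rangle\le2$.

*Concentration in operator norm.* Let $Z_{\mathcal B}=\operatorname{av}_{\mathcal B}(y\,ab^H)$. By Lemma 3 and duality, every unit $v$ satisfies

$$\|Z_{\mathcal B}^Hv\|^2\le M\operatorname{av}_{\mathcal B}\big(|y|^2|a^Hv|^2\big).$$

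Cauchy–Schwarz gives $|y|\le\mu$. A second use of Lemma 3 then shows $\|Z_{\mathcal B}\|\le\mu M$.

Cauchy–Schwarz also gives $|y|^2\le\mu(|b^Hu|^2+|b^Hh|^2)$. The right side is conditionally independent of $a$. Lemma 2 therefore yields

$$\mathbb E'\|Z_{\mathcal B}^Hv\|^2\le8\mu M .$$

By symmetry the same bound holds for $Z_{\mathcal B}v$. Now (7) and (15) give $\|\mathcal R[W]-\mathbb E'\mathcal R[W]\|\le\delta$. Together with (18), this proves (17).

### B. An Upper Bound on All Matrices

Let $\mathcal S_{\mathcal B}[X]=\operatorname{av}_{\mathcal B}(aa^HXbb^H)$. Since $\|a\|^2=N$, Lemma 3 gives $0\preceq\mathcal S_{\mathcal B}\preceq NM\,\mathrm{Id}$. Lemma 2 gives $\|\mathbb E'\mathcal S_{\mathcal B}-\mathrm{Id}\|\le3\delta$.

Let $\mathcal S$ be the average of these operators over any fixed set of $m'$ blocks. By (7), with probability at least $1-\Lambda^{-20}$,

$$\|\mathcal S-\mathrm{Id}\|\le3\delta+C(\sqrt\alpha+\alpha),\qquad\alpha=\frac{NM\log\Lambda}{m'}.\tag{19}$$

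On the first batch, (15) and $\mu\ge N_F$ then give

$$\big(\operatorname{av}|a^HXb|^2\big)^{1/2}\le A_0\|X\|_F\quad\text{for all }X,\qquad A_0=C\sqrt{N/N_F}\ge1.\tag{20}$$

### C. Dual Certificate and Error Bound

Start from $W_0=uu^H$. The matrix $W_{n-1}$ will depend only on the first $n-1$ batches. We may therefore apply (17) on batch $n$ and rescale. This gives $Y_n=\operatorname{av}(y_nab^H)$ with

$$\|Y_n-W_{n-1}\|\le\tfrac18\|W_{n-1}\|_F,\qquad\operatorname{av}|y_n|^2\le2\|W_{n-1}\|_F^2 .$$

Put $W_n=\mathcal P(W_{n-1}-Y_n)$, so that $\|W_n\|_F\le4^{-n}$. The sum $Y=\sum_{n\le Q_0}Y_n$ satisfies

$$\|\mathcal PY-uu^H\|_F\le4^{-Q_0},\qquad\|Y_\perp\|\le\tfrac16 .$$

The total probability of failure is $O(Q_0\Lambda^{-20})\le\Lambda^{-10}$.

Let $H=\hat X-\rho\rho^H$, so that $\|\mathcal F[H]\|_2\le2\eta$. The blocks of a batch occupy a fraction $m\tau\ge c/\log\Lambda$ of $\Omega\times S$. The root mean square of $\mathcal F[H]$ on any batch is therefore at most $e:=C\eta\sqrt{\log\Lambda}$. By Cauchy–Schwarz,

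$$|\langle Y,H\rangle|\le\sqrt2\sum_{n\ge0}4^{-n}e\le2e .$$

The true Kronecker scene is feasible. Hence

$$\|\rho\|^2\ge\|\hat X\|_*\ge|u^H\hat Xu|+\|H_\perp\|_* ,$$

and so

$$\|H_\perp\|_*\le|\langle uu^H,H\rangle|\le2e+4^{-Q_0}\|\mathcal PH\|_F+\tfrac16\|H_\perp\|_* .$$

On the other hand, (16) and (20) give

$$\|\mathcal PH\|_F\le\sqrt2\,\big(e+A_0\|H_\perp\|_*\big).$$

For large $C_*$ we have $4^{-Q_0}A_0\le1/4$. The last two inequalities then imply $\|H_\perp\|_*\le Ce$ and $\|\mathcal PH\|_F\le CA_0e$. This is the stated bound. ∎

## Appendix E. Proofs of Theorem 6 and Corollary 7

### A. Proof of Theorem 6

(a) Take $P=\lfloor c(N/D)^{1/4}\rfloor$. Enforcing (10) on every cell takes at most $CDP^4<N$ real linear conditions, so some real unit vector satisfies them.

(b) Some cell has $\nu$-measure at least $c/D$. Let $a_0,b_0$ be the values of $a_1,a_2$ at its base point. By (9), $|a_1^Ha_0|\ge N/2$ and $|a_2^Hb_0|\ge N/2$ on that cell. Thus

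$$\|\mathcal F[a_0b_0^H]\|_{L^2(\nu)}\ge cN^2/\sqrt D .$$

With $w_j=a_0+\mathrm i^jb_0$ we have

$$a_0b_0^H=\tfrac14\sum_{j=0}^3\mathrm i^jw_jw_j^H,\qquad\sum_{j=0}^3\|w_j\|^2=8N .$$

Hence some unit $v$ has $\|\mathcal F[vv^H]\|_{L^2(\nu)}\ge cN/\sqrt D$. For a single unit pixel this norm equals $1$. Comparing the two gives the claim.

For (c) and (d), the lemmas apply as in Appendix D. We use all $m'=QJ\asymp\Delta/\lambda$ blocks, for which $M/m'\asymp N/D$.

(c) Apply (7) to the matrices $\operatorname{av}_{\mathcal B}(a_1a_1^H)$, using Lemmas 2 and 3. Their average is within $2\delta$ of $I$. The blocks occupy a fraction $QJ\tau\ge c$ of $\Omega\times S$, so $\|f_1\|_2\ge c\|\rho\|$.

(d) In (19) we now have $\alpha\le CN^2\log\Lambda/D$. The hypothesis gives $\|\mathcal S-\mathrm{Id}\|\le4\delta<1/10$. ∎

### B. Proof of Corollary 7

If $g_1=g_2$, the trajectories differ only in the last sum of (4). Their distance is at most $2\sigma R/(3QJ)\le C\lambda R/\Delta$.

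For a unit scatterer at $x$, we have $d_{11}=d_{22}=1$ and

$$d_{12}=e^{-\mathrm ik(\phi(x,\gamma_1)-\phi(x,\gamma_2))}.$$

By (5), moving $x$ by $\Delta$ changes the exponent by at most $Ck\Delta|\gamma_1-\gamma_2|/R\le C\vartheta$. ∎

## References

[1] E. Mason and B. Yazıcı, "Performance analysis of convex LRMR based passive SAR imaging," arXiv:1711.03232, 2017.

[2] E. Mason, I.-Y. Son and B. Yazıcı, "Passive synthetic aperture radar imaging using low-rank matrix recovery methods," *IEEE J. Sel. Topics Signal Process.*, vol. 9, 2015.

[3] A. Chai, M. Moscoso and G. Papanicolaou, "Array imaging using intensity-only measurements," *Inverse Problems*, vol. 27, 2011.

[4] B. Yonel and B. Yazıcı, "A generalization of Wirtinger flow for exact interferometric inversion," *SIAM J. Imaging Sci.*, vol. 12, 2019.

[5] B. Yonel, I.-Y. Son and B. Yazıcı, "Exact imaging of extended targets using multistatic interferometric measurements," arXiv:1905.10459, 2019.

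[6] L. Demanet and V. Jugnon, "Convex recovery from interferometric measurements," *IEEE Trans. Comput. Imaging*, vol. 3, 2017.

[7] J. Bourgain and C. Demeter, "The proof of the $l^2$ decoupling conjecture," *Ann. of Math.*, vol. 182, 2015.

[8] R. Balan, P. Casazza and D. Edidin, "On signal reconstruction without phase," *Appl. Comput. Harmon. Anal.*, vol. 20, 2006.

[9] E. Candès, T. Strohmer and V. Voroninski, "PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming," *Comm. Pure Appl. Math.*, vol. 66, 2013.

[10] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[11] E. Candès, X. Li and M. Soltanolkotabi, "Phase retrieval from coded diffraction patterns," *Appl. Comput. Harmon. Anal.*, vol. 39, 2015.

[12] E. Candès and Y. Plan, "Matrix completion with noise," *Proc. IEEE*, vol. 98, 2010.

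[13] M. Hügel, H. Rauhut and T. Strohmer, "Remote sensing via $\ell_1$-minimization," *Found. Comput. Math.*, vol. 14, 2014.

[14] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[15] D. Beltran, J. Hickman and C. Sogge, "Variable coefficient Wolff-type inequalities and sharp local smoothing estimates for wave equations on manifolds," *Anal. PDE*, vol. 13, 2020.

[16] A. Iosevich, B. Liu and Y. Xi, "Microlocal decoupling inequalities and the distance problem on Riemannian manifolds," arXiv:1909.05171, 2019.

[17] R. Schippa, "On smoothing estimates in modulation spaces and the nonlinear Schrödinger equation with slowly decaying initial data," arXiv:2105.02155, 2021.
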